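# A smoothing method beyond $P_*(\kappa)$-LCP: the worst-case exponent is quadratic in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotta showed that the smoothing algorithm of [HIY00] solves a strictly feasible $P_*(\kappa)$-LCP in a number of Newton iterations bounded by a fixed power of $1/\epsilon$, and remarked that it also applies to $P_0$-matrices. We determine how far such a bound extends. For a $P_0$-LCP of order $n$ with bounded level sets, the algorithm terminates in $O(\epsilon^{-(8n^2+2n)})$ iterations, with a constant depending on the problem and the initial point. The order $n^2$ of the exponent cannot be improved. For each large $n$ we construct one LCP, with a $P_0$- and $R_0$-matrix, on which the algorithm needs $\epsilon^{-(n^2/16-O(n))}$ iterations from every admissible initial point, for all sufficiently small $\epsilon$. The exponent is controlled by an integer index of the matrix, which is at most one for row sufficient and for column sufficient matrices. The lower bounds concern this algorithm with its prescribed step sizes.

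## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)$ with

$$y=Mx+q,\qquad x_iy_i=0\ \ (i\in N),\qquad (x,y)\ge(0,0), \tag{1.1}$$

where $N=\{1,\dots,n\}$. Throughout, $y$ stands for $Mx+q$. The Chen–Harker–Kanzow–Smale (CHKS) function is

$$\phi(\mu,a,b)=a+b-\sqrt{(a-b)^2+4\mu^2},$$

and $\Phi(\mu,x)$ is the vector with components $\phi_i=\phi(\mu,x_i,y_i)$. We work under the following condition.

**Condition 1.1.**

(i) $M$ is a $P_0$-matrix, that is, its principal minors are nonnegative.

(ii) For all $\beta,\bar\mu>0$, the following level set is bounded:
$$\Lambda(\beta,\bar\mu)=\{x \mid \Phi(\mu,x)\le0,\ \|\Phi(\mu,x)\|\le\beta\ \text{ for some }\mu\in(0,\bar\mu]\}.$$

A $P_*(\kappa)$-LCP with a feasible interior point satisfies this condition [Hot, Proposition 3.1]. So does every LCP whose matrix is $P_0$ and $R_0$, a customary assumption for smoothing methods [Kan96, BX98]. Here $R_0$ means that $\min(d,Md)=0$ only for $d=0$. Indeed, $\min(x,y)$ is bounded on $\Lambda$, so an unbounded sequence in $\Lambda$ would give, after normalization, a nonzero such $d$.

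Hotta, Inaba and Yoshise [HIY00] analyzed their algorithm for monotone problems, and Hotta [Hot] extended the analysis to $P_*(\kappa)$-matrices. Both bounds are polynomial in $1/\epsilon$, with an exponent independent of $n$. Section 2 of [Hot] notes that the algorithm also applies to $P_0$-matrices, but gives no bound for them.

For other CHKS algorithms, complexity bounds are known for monotone problems [HY00], for $P$-matrices [BX02], and for symmetric cone programming, where the bound is polynomial [DDLZ26]. Burke and Xu [BX98] prove linear convergence for $P_0$- and $R_0$-matrices under an additional nondegeneracy assumption. The nearest lower bound that we know is one of $n$ iterations for a Newton-min method [DFG19].

We attach to every $P_0$-matrix an integer index $\nu\in\{0,\dots,n\}$ and prove three results about the algorithm of [HIY00, Hot].

- Under Condition 1.1, it needs $O(\epsilon^{-(4\nu+1)\max\{1,2\nu\}})$ iterations (Theorem 4.1).
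- For every $P_0$- and $R_0$-matrix, some $q$ and $x^0$ force $\Omega(\epsilon^{-(2\nu+1)})$ iterations when the initial smoothing parameter is $\epsilon$ (Theorem 4.2).
- For all integers $m\ge3$ and $l\ge1$, there is a single $P_0$- and $R_0$-problem of order $4m+2l+1$ on which every admissible initial point leads to $\Omega(\epsilon^{-(2m-3)l-1/2})$ iterations as $\epsilon\to0$ (Theorem 5.4).

The third is the main result. It shows that no dimension-free exponent holds for $P_0$- and $R_0$-matrices, even if the constant may depend arbitrarily on the problem and the initial point.

We use the shifted variables of [HIY00]. For $\mu>0$, put
$$z=x-y,\qquad r_i=\sqrt{z_i^2+4\mu^2},\qquad x'=(r+z)/2,\qquad y'=(r-z)/2 .$$
The following standard facts are immediate from the definitions.

**Proposition 1.2.**

(i) $x'=x-\Phi/2>0$, $y'=y-\Phi/2>0$ and $x_i'y_i'=\mu^2$. Moreover, $x_i'$ is a $1$-Lipschitz function of $z_i$.

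(ii) $\phi_i=2\min\{x_i,y_i\}-(r_i-|z_i|)$, and $0<r_i-|z_i|\le\min\{2\mu,\,2\mu^2/|z_i|\}$.

(iii) $\phi$ is concave and Lipschitz continuous in $(\mu,a,b)$. It is negative if $ab<\mu^2$.

Norms are Euclidean, $e$ is the vector of ones, and $\mathrm{vec}\{h_i\}$ is the vector with components $h_i$. For a direction we write $\|\Delta\|^2=\|\Delta x\|^2+\|\Delta y\|^2$. The letters $c,C$ denote positive constants that may depend on the problem but not on $\mu$ or $\epsilon$. The same convention applies to $O(\cdot)$, and $f\asymp g$ means $cg\le f\le Cg$.

## 2 The smoothing algorithm for $P_0$-LCP

The algorithm uses two Newton directions, both with $\Delta y=M\Delta x$.

The *corrector* direction is the Newton direction for $\Phi=0$ with $\mu$ fixed. By Proposition 1.2(i), its *target* $(x^+,y^+)=(x+\Delta x,y+\Delta y)$ is determined by
$$y_i'x_i^++x_i'y_i^+=2\mu^2\qquad(i\in N). \tag{2.1}$$

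The *predictor* direction has $\Delta\mu=-\mu/2$ and leaves $\Phi$ unchanged to first order:
$$y_i'\Delta x_i+x_i'\Delta y_i=-\mu^2\qquad(i\in N). \tag{2.2}$$

Put $J(D)=D+(I-D)M$. With $D=\mathrm{diag}\{d_i\}$ and $d_i=y_i'/r_i$, these systems read
$$\begin{aligned}
\text{corrector:}\quad&J(D)\Delta x=-\Phi/2,\qquad J(D)x^+=\mathrm{vec}\{2\mu^2/r_i\}-(I-D)q,\\
\text{predictor:}\quad&J(D)\Delta x=-\mathrm{vec}\{\mu^2/r_i\}.
\end{aligned} \tag{2.3}$$
Also,
$$\min\{d_i,1-d_i\}\ge d_i(1-d_i)=\mu^2/r_i^2. \tag{2.4}$$

**Algorithm** ([HIY00, Hot]).

**Step 0.** Take $\epsilon>0$ and an *admissible* initial point: $x^0\in\mathbb R^n$ and $\mu^0>0$ with $(\mu^0)^2>x_i^0y_i^0$ for all $i$. Set $(\mu,x):=(\mu^0,x^0)$.

**Step 1.** Stop if $\mu<\epsilon$.

**Step 1.1.** While $\|\Phi(\mu,x)\|\ge\epsilon$, compute the corrector direction and set
$$x:=x+\theta\Delta x,\qquad \theta=\min\Big\{1,\ \frac{\mu\|\Phi\|}{2\|\Delta\|^2}\Big\}. \tag{2.5}$$

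**Step 1.2.** Compute the predictor direction, set $(\mu,x):=(\mu/2,\,x+\Delta x)$, and return to Step 1.

We call one execution of Step 1.1 a *phase*. A phase is *idle* if it takes no step.

**Proposition 2.1.** *Let $M$ be a $P_0$-matrix.*

(i) *$J(D)$ is nonsingular whenever $0<d_i<1$ for all $i$.*

(ii) *Every iterate satisfies $\Phi\le0$.*

(iii) *A corrector step multiplies $\|\Phi\|$ by at most $1-3\theta/4$, and its length $\theta\|\Delta\|$ is at most $\mu\|\Phi\|/(2\|\Delta\|)$.*

**Proof:** (i): We have
$$\det J(D)=\sum_{T\subseteq N}\det M_{TT}\prod_{i\in T}(1-d_i)\prod_{i\notin T}d_i\ \ge\ \prod_{i\in N}d_i. \tag{2.6}$$

(ii): This holds initially by Proposition 1.2(iii). By concavity, the new residual is at most $(1-\theta)\Phi$ after a corrector step and at most $\Phi$ after a predictor step.

(iii): The second derivative of $r_i$ with respect to $z_i$ lies in $(0,1/(2\mu)]$. Hence the new residual differs in norm from $(1-\theta)\Phi$ by at most
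$$\frac{\theta^2\|\Delta x-\Delta y\|^2}{4\mu}\le\frac{\theta^2\|\Delta\|^2}{2\mu}\le\frac{\theta\|\Phi\|}{4}.$$
The bound on the length follows from (2.5). ∎

An interior point cannot replace Condition 1.1(ii). For $y_1=x_1$ and $y_2=1-x_1$, the matrix is $P_0$ and the problem is solvable and strictly feasible. But $\phi_1+\phi_2<2-2\mu$ everywhere. So with $x^0=0$, $\mu^0=2$ and $\epsilon\le1$, the first phase never ends.

## 3 Basic results on level sets and Newton matrices

We first show that bounded level sets grow only linearly with the level.

**Proposition 3.1.** *Suppose that Condition 1.1 holds, and fix $\bar\mu>0$. There is $C$ such that $\|x\|\le C(1+\|\Phi(\mu,x)\|)$ whenever $0<\mu\le\bar\mu$ and $\Phi(\mu,x)\le0$.*

**Proof:** Otherwise there is a sequence of such points with $\|x\|/\beta\to\infty$, where $\beta=1+\|\Phi\|$. Pass to a subsequence along which each of the ratios $x_i'/\beta$ and $y_i'/\beta$ is bounded or tends to infinity. Let
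$$A=\{i\mid x_i'/\beta\to\infty\},\qquad B=\{i\mid y_i'/\beta\to\infty\}.$$
Then $A\ne\emptyset$, and $A\cap B=\emptyset$ because $x_i'y_i'\le\bar\mu^2$.

For $i\in A$ we have $y_i\le y_i'\to0$, and for $i\in B$ we have $x_i\le x_i'\to0$. The set of $(f,g)$ for which the system $(Mx+q)_A\le f$, $x_B\le g$ is solvable is a polyhedron, hence closed. So there is $\tilde x$ with $\tilde y_A\le0$ and $\tilde x_B\le0$.

Consider the subspace
$$V=\{d\mid d_i=0\ (i\notin A),\ (Md)_i=0\ (i\notin B)\}.$$
The linear forms defining $V$ are $O(\beta)$ along the sequence, so the distance from $x$ to $V$ is $O(\beta)$. Projecting a sufficiently late term onto $V$ gives $d\in V$ with $d_A>0$ and $(Md)_B>0$.

Choose $\mu>0$ with $\mu^2>\tilde x_i\tilde y_i$ for all $i$, and consider the ray $\tilde x+td$, $t\ge0$. For $i\notin A\cup B$, $\phi_i$ is constant and negative on it. For $i\in A\cup B$, $\min\{x_i,y_i\}$ is nonpositive and bounded below. By Proposition 1.2(ii), the whole ray lies in one level set. This contradicts Condition 1.1(ii). ∎

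**Definition 3.2.** For a $P_0$-matrix $M$ and $0<\delta\le1/2$, let
$$K_M(\delta)=\max\{\|J(D)^{-1}\| \mid \delta\le d_i\le1-\delta\ \ (i\in N)\}.$$
The *index* $\nu(M)$ is the least integer $\nu\ge0$ with $K_M(\delta)=O(\delta^{-\nu})$.

For a $P$-matrix, the value at $\delta=0$ is the error bound constant of Chen and Xiang [CX06]. The reduction to vertices in the next proof is familiar from interval analysis [Roh89]. For $S\subseteq N$, let $D_S(\delta)$ have diagonal entries $\delta$ on $S$ and $1-\delta$ elsewhere.

Recall that $M$ is *column sufficient* if $\xi_i(M\xi)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^T$ is column sufficient [CPV89]. Both kinds of matrices are $P_0$, and every $P_*(\kappa)$-matrix is column sufficient by its definition.

**Proposition 3.3.** *Let $M$ be a $P_0$-matrix and $\nu=\nu(M)$.*

(i) *$\nu\le n$, and for some $S$ the matrix $\delta^{\nu}J(D_S(\delta))^{-1}$ has a nonzero limit as $\delta\downarrow0$.*

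(ii) *$\nu=0$ if and only if $M$ is a $P$-matrix.*

(iii) *$\nu(M^T)=\nu(M)$.*

(iv) *If $M$ is column sufficient or row sufficient, then $\nu\le1$.*

**Proof:** (i): By (2.6), $\det J(D)\ge\delta^n$, so $\nu\le n$. As a function of a single $d_i$, each entry of $J(D)^{-1}$ is a quotient of affine functions with positive denominator, and is therefore monotone. Its largest absolute value is thus attained at some $D_S(\delta)$.

The entries of $J(D_S(\delta))^{-1}$ are rational in $\delta$. So $\nu$ is the largest order of their poles at $0$, or zero if there are no poles. In the latter case the limits are invertible matrices, hence nonzero.

(ii): There are no poles exactly when every $J(D_S(0))$ is nonsingular, and $\det J(D_S(0))=\det M_{SS}$.

(iii): The matrix $I+M=2J(I/2)$ is nonsingular. Put $H=(I-M)(I+M)^{-1}$ and $E=2D-I$. Then $J(D)=\frac12(I+EH)(I+M)$, and transposing $M$ transposes $H$. The identity
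$$(I+EH)^{-1}=I-E\,\big((I+EH^T)^{-1}\big)^TH$$
gives $K_M(\delta)\le C(1+K_{M^T}(\delta))$. Now exchange $M$ and $M^T$.

(iv): By (iii), we may assume that $M$ is column sufficient. Let $J(D)\xi=h$ and $\eta=M\xi$, so that
$$d_i\xi_i+(1-d_i)\eta_i=h_i. \tag{3.1}$$
If $\xi_i\eta_i>0$, then $\min\{|\xi_i|,|\eta_i|\}\le\|h\|$. Hence for every $i$ there is a sign $\sigma_i$ with $\sigma_i\xi_i\ge-\|h\|$ and $\sigma_i\eta_i\le\|h\|$.

Hoffman's bound [Hof52] says that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation. It gives $\tilde\xi$ with
$$\|\tilde\xi-\xi\|\le C\|h\|,\qquad \sigma_i\tilde\xi_i\ge0\ge\sigma_i(M\tilde\xi)_i\quad(i\in N).$$
One constant serves for all $2^n$ sign vectors. By column sufficiency, $\tilde\xi_i(M\tilde\xi)_i=0$ for all $i$. Thus $\min\{|\xi_i|,|\eta_i|\}\le C\|h\|$ for all $i$, and (3.1) yields $|\xi_i|\le C\|h\|/\delta$. ∎

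## 4 Complexity analysis in terms of the index

**Theorem 4.1.** *Suppose that Condition 1.1 holds, and let $\nu=\nu(M)$ and $R>0$. There is $C=C(M,q,R)$ such that, for $0<\epsilon\le1$ and every admissible initial point with $\|x^0\|\le R$ and $\mu^0\le R$, the algorithm terminates within*
$$C\,\epsilon^{-(4\nu+1)\max\{1,2\nu\}}$$
*Newton iterations.*

**Proof:** At an iterate with $\|\Phi\|\le\beta$, Proposition 3.1 gives $r_i\le C(1+\beta)$. By (2.4),
$$\|J(D)^{-1}\|\le C\big((1+\beta)/\mu\big)^{2\nu}. \tag{4.1}$$

Put $\rho=\max\{1,2\nu\}$. A predictor step starts with $\|\Phi\|<1$, and its right-hand side in (2.3) is $O(\mu)$. Its length is therefore $O(\mu^{1-2\nu})$. Since $\Phi$ is Lipschitz and $\mu\le R$, every phase, including the first, starts with $\|\Phi\|\le\beta:=C\mu^{1-\rho}$.

The norm of the residual decreases within a phase. So (2.3) and (4.1) give $\|\Delta\|\le L\|\Phi\|$ throughout the phase, where $L=C\mu^{-2\nu\rho}$. A step with $\theta<1$ reduces $\|\Phi\|$ by at least
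$$\frac34\theta\|\Phi\|=\frac{3\mu\|\Phi\|^2}{8\|\Delta\|^2}\ge\frac{3\mu}{8L^2}.$$
Hence the phase has $O(\beta L^2/\mu)=O(\mu^{-\rho(4\nu+1)})$ such steps. A step with $\theta=1$ divides $\|\Phi\|$ by at least $4$, so there are $O(1+\log(1/\epsilon))$ of those. Summing over $\mu=2^{-k}\mu^0\ge\epsilon$ proves the theorem. ∎

In particular, the bound is $O(\epsilon^{-10})$ for every row sufficient or column sufficient problem satisfying Condition 1.1. This goes beyond $P_*(\kappa)$. For example, $y_1=x_1+x_2$, $y_2=1$ satisfies Condition 1.1, and its matrix is row sufficient but not column sufficient.

The next theorem shows that the index cannot be removed from the exponent for any $P_0$- and $R_0$-matrix.

**Theorem 4.2.** *Let $M$ be a $P_0$- and $R_0$-matrix of index $\nu$. There are $q$, $x^0$ and $c>0$ such that, for all sufficiently small $\epsilon$, the initial point $x^0$ with $\mu^0=\epsilon$ is admissible and leads to at least $c\,\epsilon^{-(2\nu+1)}$ Newton iterations.*

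**Proof:** Take $S$ from Proposition 3.3(i). For a positive vector $t$ and small $s>0$, let $d_i=st_i$ on $S$ and $d_i=1-st_i$ elsewhere. Put $G(s,t)=s^\nu J(D)^{-1}$.

The terms of (2.6) are nonnegative. Hence $\det J(D)=s^kP(s,t)$ for an integer $k$ and a polynomial $P$ with $P(0,e)>0$. The entries of $s^{\nu-k}\operatorname{adj}J(D)=PG$ are Laurent polynomials in $s$ whose coefficients are polynomials in $t$. They are bounded as $s\downarrow0$ for every $t>0$, so they contain no negative powers of $s$. Therefore $G$ extends continuously to $(0,e)$, and $G(0,e)\ne0$ by the choice of $S$.

Choose $p\in(0,1)^n$ with $G(0,e)p\ne0$. Set
$$(x_i^0,y_i^0)=\begin{cases}(1-p_i,\,-p_i)&(i\in S),\\(-p_i,\,1-p_i)&(i\notin S),\end{cases}\qquad q=y^0-Mx^0 .$$
All products $x_i^0y_i^0$ are negative, so every $\mu^0>0$ is admissible.

Near $x^0$, the matrix $D$ of the algorithm has the above form, with $s=\mu^2$ and $t_i=2/(r_i(r_i+|z_i|))$. As $(\mu,x)\to(0,x^0)$, we have $t\to e$ and $\Phi\to-2p$. By (2.3), $\mu^{2\nu}\Delta x\to G(0,e)p$.

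So on a fixed ball about $x^0$, for all small $\mu$, we have $\|\Phi\|\asymp1$ and $\|\Delta\|\ge c\mu^{-2\nu}$. The first phase cannot end in this ball. By Proposition 2.1(iii), its steps there have length $O(\epsilon^{2\nu+1})$, and the claim follows. ∎

Thus a class of $P_0$- and $R_0$-matrices admits a bound as in Theorem 4.1 with one common exponent if and only if its indices are bounded.

## 5 An example with a quadratic exponent

The example consists of an input block and two chains of $2\times2$ blocks. The input block produces a signal that stays negligible while predictor steps alternate with corrector steps. When $\mu^2$ reaches the order of $\epsilon$, a phase is idle and two predictor steps occur in succession. The signal then jumps to order $\mu^4$. The first chain amplifies it, and the predictor throws the second chain far from the solution. There each block of the second chain has a gain exceeding that of the whole first chain, so the two chain lengths multiply in the exponent.

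Fix integers $m\ge3$ and $l\ge1$, and write $s=\mu^2$. We denote by $y[\,\cdot\,]$ the component of $y$ complementary to a named component of $x$.

**The input block.** Let
$$\psi(s,t)=\tfrac12\big(\sqrt{t^2+4s}-t\big),\qquad \chi(s)=\psi(s,1),\qquad \omega(s)=\partial_t\psi(s,1).$$
Then $\chi(s)=s+O(s^2)$, $\omega(s)=-s+O(s^2)$, and
$$\phi(\mu,a,a+t)=2\,(a-\psi(s,t)). \tag{5.1}$$

Choose rational numbers $\alpha_i,\gamma_i$ $(1\le i\le m)$ such that
$$\sum_i\alpha_i\,i^j=\begin{cases}1&(j=1),\\0&(j=0,2,\dots,m-1),\end{cases}\qquad
\sum_i\gamma_i\,\psi(s,i)=-\omega(s)\chi(s)+O(s^{m+1}). \tag{5.2}$$
The first system is a Vandermonde system. In the second, the coefficient of $s^j$ in $\psi(s,i)=i\chi(s/i^2)$ is $\frac12\binom{1/2}{j}4^j\,i^{1-2j}$ for $j\ge1$. Matching the coefficients of $s,\dots,s^m$ is therefore a nonsingular scaled Vandermonde system.

The input block has variables $v,\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$, with
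$$y[v]=v+1,\qquad y[\xi_i]=\xi_i+1+iv,\qquad y[\eta_i]=\eta_i+i.$$
Its signal is the linear form $u_0=\sum_i\alpha_i\xi_i+\sum_i\gamma_i\eta_i$.

**The chains.** For $1\le j\le m+l$, *stage* $j$ has variables $a_j,b_j$. Put $u_j=a_j-b_j$ and
$$y[a_j]=a_j+b_j-h_j-w_j,\qquad y[b_j]=a_j+b_j-h_j+w_j,$$
where $h_j$ and $w_j$ are the following affine functions of earlier variables.

| | stages | $h_j$ | $w_j$ |
|---|---|---|---|
| first chain | $1\le j\le m$ | $2$ | $u_{j-1}$ |
| second chain | $j=m+1$ | $-2-u_m$ | $1$ |
| second chain | $m+1<j\le m+l$ | $-2-u_m$ | $u_{j-1}$ |

This defines a problem $\mathcal P(m,l)$ of order $n=4m+2l+1$ with rational data.

Its matrix is block lower triangular, with diagonal blocks $(1)$ and $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, and so it is $P_0$. Solving the homogeneous LCP block by block shows that it is $R_0$. Choosing the blocks of $x$ successively large gives a feasible interior point.

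The diagonal blocks of $J(D)$ are $(1)$ and
$$\begin{pmatrix}1&1-d_a\\1-d_b&1\end{pmatrix}, \tag{5.3}$$
where $d_a,d_b$ are the two entries of $D$ in the stage. The determinant of (5.3) is at least $d_a$, so block substitution gives $\nu(M)\le m+l$.

Let $x^*$ have $a_j=b_j=1$ in the first chain and all other components zero. It is a solution, with $z_i^*=1$ in the first chain and $z_i^*\le-1$ elsewhere.

**Lemma 5.1.** *Let $s$ be small and $|v|\le2s$.*

(i) *The corrector target has $v^+=\chi(s)$ and $u_0^+=O(s^{m+1})$.*

(ii) *The predictor direction has $\Delta v=-s\chi'(s)$ and*
$$\Delta u_0=-s\,\omega'(s)\,(v-\chi(s))+O(s^{m+1}).$$

(iii) *The input components of the target and of the predictor direction are $O(s)$.*

(iv) *If $\|\Phi\|\le s^{m+1}$, then $u_0=O(s^{m+1})$ and the input components of $x$ are $O(s)$.*

**Proof:** Put $F(s,v)=\sum_i\alpha_i\psi(s,1+iv)+\sum_i\gamma_i\psi(s,i)$. Since $\psi(0,t)=0$ for $t>0$, (5.2) gives
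$$F(s,v)=\omega(s)(v-\chi(s))+Q(s,v),$$
where $Q$ is analytic near $(0,0)$ and has no Taylor terms of total degree below $m+1$. For $|v|\le2s$, therefore, $Q=O(s^{m+1})$ and $\nabla Q=O(s^m)$.

Linearizing (5.1) with $s$ fixed gives $v^+=\chi(s)$ and
$$u_0^+=F+(\chi(s)-v)\,\partial_vF=Q+(\chi(s)-v)\,\partial_vQ.$$
This proves (i).

For the predictor, the linearized change of $s$ is $2\mu\Delta\mu=-s$. Hence $\Delta v=-s\chi'(s)$ and $\Delta u_0=-s\,\partial_sF+\Delta v\,\partial_vF$. The two terms containing $\omega\chi'$ cancel, which proves (ii).

The same linearizations, applied to each variable, give (iii), because $\psi$ and $\partial_t\psi$ are $O(s)$ and $\partial_s\psi=O(1)$.

In (iv), (5.1) shows that each input variable is within $s^{m+1}$ of the corresponding value of $\psi$. In particular, $u_0=F+O(s^{m+1})=O(s^{m+1})$. ∎

The next lemma treats (2.1) and (2.2) together. A dot denotes either the value at the corrector target, with $\tau=2$, or the increment along the predictor direction, with $\tau=-1$. Thus
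$$y_i'\dot x_i+x_i'\dot y_i=\tau s. \tag{5.4}$$

**Lemma 5.2.** *Consider any stage, omit its subscript, and let $a',b'$ be its two components of $x'$. Then $|a'-b'|\le|u+2w|$ and*
$$\dot u=\Gamma\dot w+(a'-b')\,\frac{(a'+b')\dot h-\tau(2a'b'-s)}{a'^2+b'^2+s},\qquad
\Gamma=\frac{4a'^2b'^2+s(a'^2+b'^2)}{s\,(a'^2+b'^2+s)}. \tag{5.5}$$
*If $a'\asymp1$ and $b'\asymp1$, then also*
$$\dot a+\dot b=\dot h+O\big(s(1+|\dot h|+|\dot u|)\big). \tag{5.6}$$

**Proof:** The two components of $z$ differ by $u+2w$, so Proposition 1.2(i) gives the first claim.

Put $g_a=s/a'^2$ and $f_a=\dot h+\tau s/a'$, and define $g_b,f_b$ likewise. Then (5.4) becomes
$$(1+g_a)\dot a+\dot b=f_a+\dot w,\qquad \dot a+(1+g_b)\dot b=f_b-\dot w.$$
It follows that
$$\begin{aligned}
(g_a+g_b+g_ag_b)\,\dot u&=(4+g_a+g_b)\dot w+(2+g_b)f_a-(2+g_a)f_b,\\
(4+g_a+g_b)(\dot a+\dot b)&=2(f_a+f_b)-(g_a-g_b)\dot u.
\end{aligned}$$
Substituting the definitions gives (5.5) and (5.6). ∎

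We use two convex sets near $x^*$. In both definitions, $j$ ranges over $0,\dots,m$.
$$\begin{aligned}
W(s)&=\{x \mid |v|\le2s,\ \ \|x-x^*\|\le s^{2/3},\ \ |u_j|\le s^{m-j+2/3}\},\\
T(s)&=\{x \mid |v-\chi(s)|\le C_1s^{m+1},\ \ \|x-x^*\|\le C_1s,\ \ |u_j|\le C_1s^{m+1-j}\}.
\end{aligned}$$
For any fixed $C_1$, we have $T(s)\subseteq W(s)$ when $s$ is small.

**Lemma 5.3.** *The constant $C_1$ can be chosen so that the following hold for all small $s$.*

(i) *If $\Phi(\mu,x)\le0$ and $\|\Phi(\mu,x)\|\le s^{m+1}$, then $x\in T(s)$.*

(ii) *If $x\in W(s)$, then $x^+\in T(s)$.*

(iii) *Let $x\in W(s)$, and consider the predictor direction. For $1\le j\le m$,*
$$\Delta u_j=\frac2s\big(1+O(s^{2/3})\big)\Delta u_{j-1}+O(|u_j|+|u_{j-1}|),$$
*and $\Delta a_j+\Delta b_j$, $\Delta y[a_j]$ and $\Delta y[b_j]$ are $O(s(1+|\Delta u_j|))$. For every coordinate $i$ of the second chain, $\Delta x_i$ and $\Delta y_i-\Delta u_m$ are $O(s(1+|\Delta u_m|))$.*

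**Proof:** None of the implied constants below depends on $C_1$, so $C_1$ can be chosen at the end.

(i): By (5.1), $|v-\chi(s)|\le s^{m+1}$, and Lemma 5.1(iv) applies. By Proposition 3.1, $x'$ is bounded. In a stage of the first chain, Proposition 1.2(i) gives
$$\frac{s(a'-b')}{a'b'}=y'[b]-y'[a]=2w+O(s^{m+1}),\qquad u=a'-b'+O(s^{m+1}).$$
By induction, $u_j=O(s^{m+1-j})$ for $j\le m$. Moreover,
$$a'+b'=2+\tfrac12\big(y'[a]+y'[b]\big)+O(s^{m+1}).$$
Together with $a'-b'=O(s)$, this first gives $a',b'\ge1/2$. Then $y'[a]$ and $y'[b]$ are $O(s)$, and so $a,b=1+O(s)$.

Now take the stages of the second chain in order. If $|w|\le1$, both components of $y'$ are at least $2+u_m-|w|-O(s^{m+1})\ge1/2$. Hence both components of $x'$, and so of $x$, are $O(s)$. In particular, $|w|\le1$ holds in the next stage too.

(ii) and (iii): On $W(s)$, the first chain has $a',b'=1+O(s^{2/3})$, so $\Gamma=(2/s)(1+O(s^{2/3}))$.

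For the target, $\dot h=\tau=2$. The numerator in the second term of (5.5) is then $2(a'+b'-2a'b'+s)=O(s^{2/3})$. Thus
$$u_j^+=\Gamma u_{j-1}^++O(s^{m-j+4/3}).$$
Starting from Lemma 5.1(i), we obtain $u_j^+=O(s^{m+1-j})$. Then (5.6) gives $a_j^+,b_j^+=1+O(s)$.

For the predictor, $\dot h=0$. The claims about the first chain follow from (5.5), (5.6) and (5.4).

In the second chain, $x_i'=O(s)$ and $y_i'\asymp1$, so (5.4) gives $\dot x_i=O(s(1+|\dot y_i|))$. Let $X$ be the largest $|\dot x_i|$ in that chain. Its defining equations give $\dot y_i=O(1+|\dot u_m|+X)$. Hence $X=O(s(1+|\dot u_m|))$ for small $s$. With Lemma 5.1, this completes (ii). For the predictor, the same equations give $\Delta y_i=\Delta u_m+O(X)$, which completes (iii). ∎

**Theorem 5.4.** *Let $m\ge3$ and $l\ge1$. There is $c>0$, and for each $\mu^0>0$ there is $\epsilon_0>0$, with the following property. For every $0<\epsilon<\epsilon_0$ and every $x^0$ such that $(x^0,\mu^0)$ is admissible, the algorithm takes at least*
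$$c\,\epsilon^{-(2m-3)l-1/2}$$
*Newton iterations on $\mathcal P(m,l)$.*

**Proof:** All phases end, by Theorem 4.1. We call $s=\mu^2$ the *level* of a phase. Fix a level $s_1=4^{-k}(\mu^0)^2$ small enough for the lemmas and estimates of this section. Let $\epsilon\le s_1^{m+1}$ be sufficiently small. By Lemma 5.3(i), the phase at level $s_1$ ends in $T(s_1)$.

*(a) The iterates stay near $x^*$ until a phase is idle.* Suppose that the phase at a level $4s\le s_1$ ends in $T(4s)$. For the following predictor step, Lemma 5.1(ii) gives $\Delta u_0=O(s^{m+1})$. Lemma 5.3(iii) then gives $\Delta u_j=O(s^{m+1-j})$ for $j\le m$. Also, $\chi(4s)-4s\chi'(4s)=O(s^2)$. So the phase at level $s$ starts at a point with
$$v=O(s^2),\qquad \|x-x^*\|=O(s),\qquad u_j=O(s^{m+1-j})\quad(0\le j\le m). \tag{5.7}$$
This point lies in $W(s)$. Its residual satisfies
$$s\le\|\Phi\|\le C_2s \tag{5.8}$$
for a constant $C_2$. The lower bound comes from the component $2(v-\chi(s))$, and the upper bound from Proposition 1.2(ii).

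Suppose that this phase is not idle. Its first target lies in $T(s)$, so $\|\Delta\|=O(s)$. By (5.8), $\mu\|\Phi\|\ge s^{3/2}\ge2\|\Delta\|^2$, and hence $\theta=1$. The first step therefore lands in $T(s)$. Since $T(s)$ is convex and contained in $W(s)$, Lemma 5.3(ii) keeps all later iterates of the phase in $T(s)$, whatever their step sizes. So the argument repeats at level $s/4$, with the same constants.

By (5.8), the phase at level $s_1/4$ is not idle, and every non-idle phase in this induction has $s\ge\epsilon/C_2$. The two phases following such a phase have $\mu\ge\frac14\sqrt{\epsilon/C_2}\ge\epsilon$, so both are executed. Consequently the induction reaches an idle phase, and its level satisfies
$$\epsilon/(4C_2)\le s<\epsilon. \tag{5.9}$$
The algorithm then takes a predictor step from a point satisfying (5.7), and starts another phase.

*(b) This predictor step overshoots.* Now $v-\chi(s)=-s+O(s^2)$. Lemma 5.1(ii) gives $\Delta u_0=-s^2+O(s^3)$. By Lemma 5.3(iii) and (5.7),
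$$\Delta u_j=-2^js^{2-j}(1+o(1))\qquad(0\le j\le m).$$
Put $\beta=-\Delta u_m\asymp s^{2-m}$. Since $m\ge3$, we have $1/s=O(\beta)$. By Lemmas 5.1 and 5.3(iii), the new point $(\hat x,\hat y)$ has all components $O(\beta)$, and it has the following properties.

- The components of stage 1 are bounded.
- For $2\le j\le m$, the two components of $z$ are $1\pm\Delta u_j/2+O(s|\Delta u_j|)$. The one belonging to $a_j$ is at most $-3/4$, and the one belonging to $b_j$ is at least $3/4$.
- In the second chain, $\hat x_i=o(\beta)$ and $\hat y_i=-\beta(1+o(1))$.

*(c) The next phase is long.* From now on, $s$ and $\mu$ refer to the new phase. We still have $s\asymp\epsilon$ and $\beta\asymp s^{2-m}$.

Call the input block and the first chain the *front*. Let $\mathcal R$ be the set of points $(x,y)$ whose components differ from those of $(\hat x,\hat y)$ by at most $1/8$ in the front and by at most $\beta/8$ in the second chain. By Proposition 1.2(ii), $\|\Phi\|\asymp\beta$ on $\mathcal R$. So the phase cannot end in $\mathcal R$.

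We estimate the corrector at an arbitrary point of $\mathcal R$. In stage 1, the block (5.3) has an inverse of norm $O(1/s)$, by (2.4). In stages $2,\dots,m$, the component of $z$ belonging to $a_j$ is at most $-1/2$. Hence $1-d_a=O(s)$, and the block has a bounded inverse. The right-hand side of the equation for $x^+$ in (2.3) is bounded. Block substitution shows that the front components of $x^+$ and $y^+$ are $O(1/s)=O(\beta)$. In particular,
$$\text{the front components of }\Delta x\text{ and }\Delta y\text{ are }O(\beta), \tag{5.10}$$
and $h_j^+=O(\beta)$ in the second chain.

In the second chain $z_i\asymp\beta$, so $a'\asymp\beta$ and $b'\asymp\beta$. Equation (5.5) gives
$$u_j^+=\Gamma_jw_j^++O(\beta),\qquad \Gamma_j\asymp\beta^2/s.$$
Since $w_{m+1}^+=1$, induction yields
$$u_{m+l}^+\asymp A:=(\beta^2/s)^l.$$
As $u_{m+l}=O(\beta)$, it follows that $\|\Delta\|\ge cA$. By (2.5),
$$\theta\|\Delta\|\le C\mu\beta/A,\qquad \theta\le C\mu\beta/A^2.$$

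So one step changes a component of the second chain by at most $C\mu\beta/A$. By (5.10) and $\beta^2\le A$, it changes a front component by at most $C\mu\beta^2/A^2\le C\mu/A$. Leaving $\mathcal R$ therefore takes at least $cA/\mu$ steps. Finally,
$$A/\mu\asymp s^{-(2m-3)l-1/2}\asymp\epsilon^{-(2m-3)l-1/2}.\qquad∎$$

**Corollary 5.5.** *Let $E(n)$ be the infimum of the exponents $p$ such that the algorithm takes $O(\epsilon^{-p})$ iterations, as $\epsilon\to0$, for every fixed problem of order $n$ satisfying Condition 1.1 and every fixed admissible initial point. Then*
$$\frac{n^2}{16}-O(n)\ \le\ E(n)\ \le\ 8n^2+2n.$$
*For problems of any order and of index at most $\nu$, where $\nu\ge1$, the corresponding exponent lies between $\nu^2/2-O(\nu)$ and $8\nu^2+2\nu$. Both statements remain true if only $P_0$- and $R_0$-matrices are allowed.*

**Proof:** The upper bounds follow from Theorem 4.1 and Proposition 3.3(i).

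Taking $l=2m-3$ in Theorem 5.4 gives order $n=8m-5$ and exponent $(n-7)^2/16+1/2$. For the intermediate orders, add up to seven input variables with $y_i=x_i+1$ that do not enter $u_0$. The proof is unchanged.

For the index, take $m=\lceil\nu/2\rceil$ and $l=\lfloor\nu/2\rfloor$ when $\nu\ge5$. ∎

## 6 Concluding remarks

Under Condition 1.1, a bound with a dimension-free exponent, as in [Hot], extends to every class of matrices of bounded index. This includes the row sufficient and the column sufficient matrices. It does not extend to all $P_0$- and $R_0$-matrices, where the worst-case exponent is $\Theta(n^2)$ even for a fixed problem and a fixed initial point.

The constant in front of $n^2$ is determined only to lie between $1/16$ and $8$. We do not claim that the exponent $10$ for index one is optimal. Theorem 5.4 uses the full predictor step and the step size (2.5), so it gives no lower bound for smoothing methods with other safeguards or line searches.
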